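# CENSORING MAKES LEAST SQUARES ROBUST: THE BUCKLEY–JAMES ESTIMATOR UNDER GROSS OUTLIERS AND ERRORS WITHOUT A MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract**

One wild response ruins a least squares fit, and the Buckley–James estimator for right-censored data is generally taken to share this defect. We show that for large responses it does not. When $k$ arbitrarily large responses are added to a sample of size $n$, we find the exact order of the worst error among the roots in a fixed neighborhood of the true slope. It tends to zero whenever $k=o(n)$. The bias is of order $k/n$ under bounded censoring, and of order $(k/n)^q$ under proportional censoring of a fraction $q$ of the data. No moment condition on the right tail is needed. We obtain normal and non-normal limit laws for errors with infinite mean, and consistency for Cauchy errors, where least squares on the complete data is inconsistent.

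*Key Words and Phrases:* Censored regression, Buckley–James estimator, linear rank statistics, maximum bias, heavy tails.

## 1. INTRODUCTION

Let

$$y_i=\beta\cdot x_i+e_i\qquad(i=1,\dots,n),\tag{1.1}$$

where $x_i\in\mathbb R^d$ and the errors $e_i$, which absorb the intercept, are i.i.d. We observe $x_i$, $z_i=y_i\wedge t_i$ and $\delta_i=I\{y_i\le t_i\}$. The pairs $(x_i,t_i)$ are i.i.d. and independent of the errors. For a trial slope $b$, let $\hat S_b$ be the Kaplan–Meier survival function of the residuals $r_i=z_i-b\cdot x_i$, and let $r_{(1)}$ be the largest residual. Buckley and James [2] treat $r_{(1)}$ as uncensored, impute

$$\hat r_i=r_i+(1-\delta_i)\int_{r_i}^{r_{(1)}}\frac{\hat S_b(u)}{\hat S_b(r_i)}\,du,\tag{1.2}$$

and estimate $\beta$ by a root of the least squares function

$$W(b)=\sum_i(x_i-\bar x)\hat r_i .\tag{1.3}$$

Since $W$ has jumps, we call $b$ a *root* if $0$ lies in the convex hull of the limit points of $W(b')$ as $b'\to b$. For $d=1$ this is the zero-crossing used in [6] and [9].

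James and Smith [6] studied the consistency of this estimator. Lai and Ying [9] analyzed $W$, together with linear rank statistics, through stochastic integrals of empirical-type processes. They damped the upper tail of $\hat S_b$ by a weight function and took the errors to be bounded above. Asymptotic normality was proved for tail-modified versions by Ritov [12] and by Lai and Ying [10], and Kong and Yu [8] treated discontinuous distributions. Work on outliers, such as that of Salibian-Barrera and Yohai [13], has replaced the squared loss by a robust one. It seems not to have been asked how far large outliers actually move the roots of (1.3), or whether the errors need a mean at all.

The answers depend on two quantities. Replacing $t_i$ by $t_i-\beta\cdot x_i$, we take $\beta=0$ from now on. Let $S=1-F$, $G$ and $H=SG$ be the survival functions of $e$, $t$ and $z$. Let $\xi_v$ be the smallest solution of $H(\xi_v)=v$, and put

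$$\omega(v)=G(\xi_v)=\frac{v}{S(\xi_v)},\qquad \sigma_n^2=\frac1n\int_{-\infty}^{\xi_{1/n}}\frac{G}{S^2}\,dF,\tag{1.4}$$

with $\omega(0)=0$. Suppose an adversary inspects the sample and adds $k\ge1$ observations with bounded covariates and with responses that are bounded below but otherwise arbitrary. We prove that the worst error among the roots in a fixed ball about $\beta$ has exact order

$$\omega(k/n)+\sigma_n.\tag{1.5}$$

In the two-sample problem there are no other roots. The table gives some examples; when $G=H^q$, the number $q$ is the probability of being censored.

| Censoring | Order of the worst error |
|---|---|
| $t$ bounded above | $k/n+n^{-1/2}$ |
| $G=H^q$, $q>1/2$ | $(k/n)^q+n^{-1/2}$ |
| $G=H^{1/2}$ | $\{(k+\log n)/n\}^{1/2}$ |
| $G=H^q$, $0<q<1/2$ | $(k/n)^q$ |

The first line is the order achieved by a sample median. The protection is one-sided: an uncensored response tending to $-\infty$ acts on (1.3) just as it does in ordinary least squares.

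The explanation is that (1.2) shares a huge response among all the censored observations. This inflates the slope of $W$ along with its value. After rescaling, $W$ turns into the rank statistic of [9] with score function $\psi(u)=1/(1-u)$ and no weight function. This score is not even integrable, and the linearity theorems of [9], [16] and [18] do not cover the resulting statistic.

Section 2 represents $W$ by a random walk on the ranks and bounds the effect of added points. Section 3 proves the required linearity theorem. Section 4 applies it to obtain (1.5), and Section 5 to obtain limit laws and the result for Cauchy errors.

## 2. A RANDOM WALK ON THE RANKS

In this section the data are fixed. A *configuration* consists of $N$ points $(x_i,r_i,\delta_i)$ with $|x_i|\le1$, and $\hat S$ and $W$ are defined from it as above. Rank the points from the top, $r_{(1)}\ge\dots\ge r_{(N)}$. Among ties, censored points go above uncensored ones, and remaining ties are broken by index. Let $\bar x_l$ be the mean covariate in positions $1,\dots,l$, and let

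$$\gamma_l=\prod_{j>l}\Big(1-\frac{1-\delta_{(j)}}j\Big),\qquad p_l=\frac{\gamma_l}{l}=\Big\{N\prod_{j>l}\Big(1-\frac{\delta_{(j)}}j\Big)\Big\}^{-1}.\tag{2.1}$$

Then $\gamma_l$ is nondecreasing and $p_l$ is nonincreasing. If exactly $m\ge1$ residuals exceed $u$, then $p_m=1/\{N\hat S(u)\}$.

The *walk with level* $u\le\infty$ starts at a uniformly chosen position. If it is at a position $l>1$ holding an uncensored point with $r_{(l)}\le u$, it moves to a uniformly chosen position in $\{1,\dots,l-1\}$. Otherwise it stops. This is Efron's [4] redistribution to the right, with the roles of censored and uncensored points exchanged. Define

$$V(u)=E(\text{covariate at the end of the walk})-\bar x_N .$$

The first term of $V(\infty)$ is a Kaplan–Meier weighted mean of the kind studied by Stute [15]. By downward induction, the walk with level $\infty$ enters $\{1,\dots,l\}$ with probability $\gamma_l$, and does so at a uniform position. Hence it visits $l$ with probability $p_l$. A finite level only stops the walk earlier.

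The first lemma is a form of the known equivalence between imputation equations and weighted log-rank equations; see [12] and [14].

**LEMMA 1.** *For every configuration,*

$$W=N\int_{-\infty}^{r_{(1)}}\hat S(u)V(u)\,du,\qquad V(u)=-\sum_{l\ge2:\ r_{(l)}\le u}\delta_{(l)}\,p_{l-1}\,(x_{(l)}-\bar x_l).\tag{2.2}$$

**Proof.** For $u<r_{(1)}$, the probability of ending at point $i$, multiplied by $N\hat S(u)$, is

$$I\{r_i>u\}+(1-\delta_i)I\{r_i\le u\}\hat S(u)/\hat S(r_i).$$

Its integral from any $u_0<r_{(N)}$ to $r_{(1)}$ is $\hat r_i-u_0$, which gives the first identity. When the level passes an uncensored point in position $l\ge2$, the function $V$ changes by $p_l(\bar x_{l-1}-x_{(l)})=-p_{l-1}(x_{(l)}-\bar x_l)$. ∎

In the absence of ties $Np_{l-1}=1/\hat S(r_{(l)})$. Thus $-NV(\infty)$ is the rank statistic with score $1/(1-u)$.

**LEMMA 2.** *Add $k$ arbitrary points to a configuration of $n\ge k\ge1$ points, and mark the new quantities by an asterisk. Then*

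$$\gamma_k^*\le2\gamma_k,\qquad \sup_u|V^*(u)-V(u)|\le10\gamma_k .$$

*If the added points lie above all the others, then also $\gamma_k^*\ge\gamma_k/2$.*

**Proof.** The point formerly in position $j$ now has a position in $[j,j+k]$. Keep in $\gamma_k^*$ only the factors of those points with $j>k$. This gives

$$\gamma_k^*\le\gamma_k\prod_{j=k+1}^n\frac{1-1/(j+k)}{1-1/j}=\frac{2n}{n+k}\,\gamma_k .$$

A step of the new walk, conditioned to land on an original point, is a step of the old walk. The two walks can therefore be coupled to have the same end unless the new one visits an added point. Counting separately the top $k$ positions and the added points below them, we see that such a visit has probability at most $\gamma_k^*+kp_k^*=2\gamma_k^*$. Hence $|V^*-V|\le8\gamma_k+2k/n$, and $k/n\le\gamma_k$.

Finally, if the added points are on top, then $\gamma_k^*\ge\gamma_k\prod_{j\le k}\{1-1/(j+k)\}=\gamma_k/2$. ∎

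**LEMMA 3.** *Let the residuals move continuously, with position 1 above $u$ and with one interchange or one passage through $u$ at a time. Then $V(u)$ and $\hat S(u)$ change only at the following moves and their reverses.*

*(i) A crossing: an uncensored point $i$ in position $l$ rises above $u$. This adds $p_l(x_i-\bar x_{l-1})$ to $V(u)$ and divides $\hat S(u)$ by $1-l^{-1}$.*

*(ii) An overtaking: below $u$, a censored point $j$ in position $l+1$ passes an uncensored point. This adds $l^{-1}p_{l+1}(x_j-\tilde x)$ to $V(u)$ and divides $\hat S(u)$ by $1-l^{-2}$, where*

$$|\tilde x|\le1,\qquad|\tilde x-\bar x_{l-1}|\le2\sup_v|V(v)|/\gamma_{l-1}.\tag{2.3}$$

**Proof.** Other moves change neither the law of the end point nor $\hat S(u)$. Part (i) follows from the proof of Lemma 1, and the factors for $\hat S$ are read off from its product formula.

In (ii), the probability of ending at $j$ rises from $\gamma_{l+1}/(l+1)$ to $\gamma_{l+1}/l$. The difference is taken from the walks that enter $\{1,\dots,l-1\}$, and $\tilde x$ is their mean final covariate. If the level $v$ separates positions $l-1$ and $l$, then $V(u)-V(v)=\gamma_{l-1}(\tilde x-\bar x_{l-1})$. This proves (2.3). ∎

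## 3. ASYMPTOTIC LINEARITY WITHOUT A WEIGHT FUNCTION

Write $V(b,u)$ and $\gamma_l(b)$ for the quantities computed from the residuals $z_i-b\cdot x_i$. Let $\tau\le\infty$ be the upper end of the support of $t$, let $\mu(s)=E(x\mid t>s)$, and let $v^{\otimes2}=vv^T$. We use the following conditions.

**(C1)** $|x|\le1$, and $t$ has a bounded density $g$.

**(C2)** $S>0$, the density $f$ of $e$ is uniformly continuous, and $E\bar\lambda(t)<\infty$. Here $\lambda=f/S$ and $\bar\lambda(s)=\sup_{u\le s+1}\lambda(u)$.

**(C3)** The matrix $B=E[\lambda(t)(x-\mu(t))^{\otimes2}]$ is positive definite.

**(C4)** $E(z\wedge0)^2<\infty$.

The integrability in (C2) is automatic for bounded hazards, such as those of the logistic and Student laws. It means $Et^+<\infty$ for normal errors and $E\exp(t)<\infty$ for standard extreme-value errors. Define

$$\Gamma(u)=E[(x-\mu(u))^{\otimes2};\,t>u],\qquad A(u)=\lambda(u)\Gamma(u)+E[\lambda(t)(x-\mu(t))^{\otimes2};\,t\le u],$$

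with $A(\infty)=B$, and let $\eta(s)=E[\bar\lambda(t);\,t>s]$. Then

$$\bar\lambda(s)G(s)\le\eta(s),\qquad|A(s)-B|\le C\eta(s),\qquad\eta(s)\to0\ \text{ as }s\uparrow\tau.\tag{3.1}$$

Here and below $c$ and $C$ are positive constants depending only on the underlying distributions. "W.h.p." means with probability tending to one, and outer probability is used where needed.

The function $\omega$ is nondecreasing, $\omega(0+)=0$, and $\omega(v)/v$ is nonincreasing. Since $\lambda\,ds\le-dH/H$, and $G\ge K/(nS)$ to the left of $\xi_{K/n}$, we have

$$\frac{K}{2n^2}\{S(\xi_{K/n})^{-2}-1\}\le\frac1n\int_{-\infty}^{\xi_{K/n}}\frac G{S^2}\,dF\le\int_K^n\frac{\omega(y/n)^2}{y^2}\,dy.\tag{3.2}$$

By (C3), $F(\tau)>0$. It follows that $cn^{-1/2}\le\sigma_n\to0$ and that

$$nS(\xi_{K/n})\,\sigma_n\ge cK^{1/2}\quad(1\le K\le cn);\qquad\text{in particular }\ \omega(1/n)\le C\sigma_n.\tag{3.3}$$

Throughout, $K_n\to\infty$ is an arbitrary sequence with $K_n=o(n)$, and

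$$\omega_n=\omega(K_n/n)\le K_n\,\omega(1/n).$$

A nonnegative sequence that is $O_P(K_n)$ for every such $K_n$ is $O_P(1)$. Let $Y(s)=\#\{i:z_i\ge s\}$.

**LEMMA 4.** *Assume (C1)–(C3).*

*(i) $Y/(nH)\to1$ and $\hat S_0/S\to1$ in probability, uniformly on $(-\infty,\xi_{K_n/n}]$.*

*(ii) If $1\le k=k_n\le n/3$, then $\gamma_k(0)/\omega(k/n)$ and its reciprocal are $O_P(1)$.*

*(iii) $\sup_u|V(0,u)|=O_P(\sigma_n)$.*

*(iv) Let $\Sigma_n=n^{-1}\int_{-\infty}^{\xi_{1/n}}\Gamma S^{-2}dF$. Along any subsequence with $\omega(1/n)=o(\sigma_n)$ and $\Sigma_n/\sigma_n^2\to\Sigma_0$, we have $V(0,\infty)/\sigma_n\Rightarrow N(0,\Sigma_0)$.*

**Proof.** The statement about $Y$ is Wellner's ratio theorem [17]. The Nelson–Aalen martingale up to $\xi_{K_n/n}$ therefore has predictable variation $\int\lambda/Y\le2/K_n$ w.h.p. The Nelson–Aalen estimator differs from $-\log\hat S_0$ by at most $\sum_{l\ge Y}l^{-2}$. Lenglart's inequality [1] now gives (i).

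We have $\gamma_k(0)=k/\{n\hat S_0(z_{(k+1)})\}$. If $k\to\infty$, then $\xi_{2k/n}\le z_{(k+1)}\le\xi_{k/(2n)}$ w.h.p., so the ratio in (ii) lies in $[1/4,4]$ w.h.p. For bounded $k$, use $\gamma_{K_n}/K_n\le\gamma_k\le\gamma_{K_n}$.

Let $\Gamma_n(s)$ be the centered sum of squares and products of the $x_i$ with $z_i\ge s$. By (2.2), $V(0,\cdot)$ is a counting process martingale with predictable variation

$$\int \Gamma_n(s)\,\{n\hat S_0(s-)(1-1/Y(s))\}^{-2}I\{Y(s)\ge2\}\,\lambda(s)\,ds .$$

Moreover $E|\Gamma_n-nS\Gamma|\le C(nH)^{1/2}$ when $nH\ge1$. Hence, uniformly in $u\le\xi_{K_n/n}$, the variation up to $u$ is

$$n^{-1}\int_{-\infty}^u\Gamma S^{-2}\,dF+o_P(\sigma_n^2).\tag{3.4}$$

By (3.3), the jumps in this range are $o(\sigma_n)$ w.h.p. The walk passes the level $\xi_{K_n/n}$ with probability $(1+o_P(1))\omega_n$, so w.h.p.

$$\sup_{u\ge\xi_{K_n/n}}|V(0,u)-V(0,\xi_{K_n/n})|\le3\omega_n.\tag{3.5}$$

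Lenglart's inequality gives (iii). For (iv), choose $K_n$ with $\omega_n=o(\sigma_n)$. The part of $\Sigma_n$ beyond $\xi_{K_n/n}$ is at most $C\omega_n\omega(1/n)=o(\sigma_n^2)$, and the martingale central limit theorem [1] applies. ∎

For $b\ne0$ we follow the interchanges of adjacent residuals, a device familiar from the uncensored theory [7]. The monotonicity available there is replaced by a weighted count of the interchanges.

**THEOREM 1.** *Assume (C1)–(C3). For every $0<\varepsilon<1/2$ there exist $\rho>0$ and $M_\varepsilon$, not depending on $K_n$, with the following property. Let $h_n\to0$ with $\liminf h_n/\sigma_n>0$. Then w.h.p., for all $h_n\le h\le\rho$, $|b|<h$, $u\le\infty$ and $1\le k<n$,*

$$|V(b,u)-V(0,u)+A(u)b|\le C(\varepsilon h+\omega_n),\tag{3.6}$$

$$\gamma_k(b)\le C\{\varepsilon h+\omega_n+\omega(k/n)\},\tag{3.7}$$

$$|V^*(b,\infty)-V^*(0,\infty)|\le M_\varepsilon h+C\omega_n.\tag{3.8}$$

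*In (3.8) the asterisk refers to any set of additional censored points ranked above all the others.*

*Suppose further that $\varepsilon h_n\le\omega(1/n)$ and $h=h_n$. Then $\omega_n$ can be omitted from (3.8). For $u<z_{(1)}$ outside a set of Lebesgue measure at most 1, it can also be omitted from (3.6), and $|\hat S_b(u)/\hat S_0(u)-1|\le\varepsilon$.*

**Proof.** It suffices to treat the values $h=2^jh_n\le2\rho$, and sums over $h$ refer to these. We fix $a<\tau$ so that $\eta=\eta(a)$ is sufficiently small in terms of $\varepsilon$. We then take $\rho$ sufficiently small in terms of $a$; in particular $16\rho\le1$ and $\eta(a-2\rho)\le2\eta$. Constants $C_\varepsilon$ do not depend on $a$. We work on the event that both ratios in Lemma 4(i) lie in $[1/2,2]$.

Let $s_h$ be the largest $s$ such that $G(s+8h)\ge\varepsilon h$ and $s+8h\le\xi_{K_n/n}$. Then $G(s_h+8h)=\varepsilon h\vee\omega_n$, and $s_h>a$ for large $n$. By (3.1), $h\bar\lambda(s_h)\le\eta/\varepsilon$. Hence, on any interval of length $16h$ to the left of $s_h+8h$, the function $S$ varies by a factor of at most 2. Since $g$ is bounded, $G$ varies there by a factor of at most $C_\varepsilon$.

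Put $\kappa_h=nhS(\xi_{K_n/n})$. By (3.3) and the definition of $s_h$,

$$\sum_h\kappa_h^{-1}\to0,\qquad nhS(s)\ge\kappa_h,\qquad nH(s)\ge\varepsilon\kappa_h\qquad(s\le s_h+8h).\tag{3.9}$$

*Step 1: two counts in the tail.* Call $(i,j)$ a *close pair* if $\delta_i=1$, $\delta_j=0$ and $|z_i-z_j|\le2h$. Let $N_h(s)$ be the number of uncensored $z_i$ in $[s-h,s+h]$, and let $w=1/(n^2SH)$. Define

$$P_h=\sum_{\text{close pairs}}w(z_j)I\{a-h<z_j\le s_h+h\},\qquad Q_h=\sup_{a\le s\le s_h+7h}\frac{N_h(s)}{nS(s)} .$$

We claim that w.h.p.

$$P_h\le C_\varepsilon\eta h\quad\text{and}\quad Q_h\le C\eta h\qquad\text{for all }h.\tag{3.10}$$

The uncensored and censored observations have subdensities $\lambda H$ and $Sg$. Therefore

$$EP_h\le C_\varepsilon h\int_{a-h}^{s_h+h}n^2w\,\bar\lambda H\,Sg\,ds\le C_\varepsilon\eta h.$$

Terms with disjoint indices are independent. Given a term with $z_j=s$, the conditional expectation of the sum of all terms sharing an index with it, itself included, is at most

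$$C_\varepsilon w(s)\{1+nP(|z-s|\le4h)\}\le C_\varepsilon w(s)\,nhS(s)\le C_\varepsilon h/\kappa_h .$$

Here we used (3.9) and the fact that the density $S(\lambda G+g)$ of $z$ is at most $CS$. Thus $\operatorname{Var}P_h\le C_\varepsilon\eta h^2/\kappa_h$. Chebyshev's inequality and (3.9) give the first claim.

For the second, cut $[a-h,s_h+8h]$ into intervals $J$ of length $h$, the last possibly shorter, with left ends $s_J$. The number of uncensored observations in $J$ is binomial with mean

$$m_J=n\int_JG\,dF\le2\eta\,nhS(s_J),$$

and its fourth central moment is at most $m_J+3m_J^2$. It exceeds $3\eta\,nhS(s_J)$ with probability at most $C_\eta m_J/\{nhS(s_J)\}^3$. The sum of these probabilities over $J$ is at most $C_\eta\sigma_n^2/(h^2\kappa_h)$. Summing over $h$ proves (3.10).

*Step 2: the effect of moves in the tail.* An *$h$-configuration* is obtained by replacing each $z_i$ by some $r_i$ with $|r_i-z_i|<h$. We reach it from $r=z$ along a straight line. A small perturbation of the end point, preserving its ranking and the sets of points above the levels considered, makes the moves occur one at a time. Each pair interchanges at most once, and each point crosses a level at most once. Only close pairs produce overtakings.

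Write $o_\rho$ for a quantity bounded, uniformly over $h$-configurations and over $h$, by $o_P(1)$ plus a constant that tends to zero with $\rho$ when $a$ is fixed. The position $l$ of point $i$ lies between $Y(z_i+2h)$ and $Y(z_i-2h)$. The Glivenko–Cantelli theorem and (2.1) therefore give, for $z_i\le a+2h$ and $u\le a$,

$$\frac ln=H(z_i)+o_\rho,\quad np_l=\frac1{S(z_i)}+o_\rho,\quad\bar x_{l-1}=\mu(z_i)+o_\rho,\quad\hat S(u)=S(u)+o_\rho.\tag{3.11}$$

A move at a location $s\le s_h$ has $l\ge Y(s+h)\ge nH(s)/C_\varepsilon$, and $G(s)\ge\varepsilon h$. By Lemma 3, for $a<u\le s_h$ the total change in $\log\{\hat S(u)/\hat S(a)\}$ is at most $C_\varepsilon(P_h+Q_h)/h\le C_\varepsilon\eta$. With our choice of $a$ and $\rho$, every $h$-configuration thus satisfies

$$|\hat S(u)/\hat S_0(u)-1|\le\varepsilon\quad\text{and}\quad\hat S(u)\ge S(u)/4\qquad(u\le s_h).\tag{3.12}$$

This includes the intermediate configurations on the path. Consequently, for $u\le s_h$, a crossing changes $V(u)$ by at most $C/\{nS(u)\}$, and an overtaking by $j$ changes it by at most $C_\varepsilon w(z_j)$. By (3.10), the overtakings with $z_j>a$, together with the crossings if $u>a$, contribute at most $C_\varepsilon\eta h\le\varepsilon h$.

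Next let $u>s_h$. The walks with levels $u$ and $s_h$ have the same end unless the latter ends at one of the $U$ uncensored points above $s_h$. Each of these is its end with probability at most $4/\{nS(s_h)\}$. Also $U\le\sum_{j=0}^7N_h(s_h+jh)+Y(s_h+8h)$. Hence

$$|V(u)-V(s_h)|\le\frac{8U}{nS(s_h)}\le C(\varepsilon h+\omega_n).\tag{3.13}$$

To prove (3.7), let $v=r_{(k)}\wedge s_h$. If $r_{(k)}\le s_h$, then $\gamma_k=kp_k\le4k/\{nS(v)\}$. Otherwise the walk can reach the top $k$ positions only if it first lands above $s_h$ on one of them or on an uncensored point. In that case $\gamma_k\le4(k+U)/\{nS(v)\}$. In both cases $k\le Y(v-h)\le2nH(v-h)$, so $S(v)\ge S(\xi_{k/(2n)})/2$. Together with (3.13), this gives (3.7).

*Step 3: the remaining moves.* We use the following consequence of [5, Proposition 2.1]. For a uniformly bounded class of Vapnik–Chervonenkis type with second moments $O(h)$, where $h\ge n^{-2/3}$, the expected maximal deviation of sample means from their expectations is $O((h\log n/n)^{1/2})$. The same holds for $U$-statistics of order two, since they are averages of means of $\lfloor n/2\rfloor$ independent terms. Because $\sum_h(\log n/(nh))^{1/2}\to0$, such deviations are $o_P(1)h$ simultaneously in $h$. The classes below are built from indicators of half-spaces, fixed bounded functions and bounded coefficients, so they are of this type.

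In particular, w.h.p. there are at most $Cn^2h$ close pairs, and $\sup_uN_h(u)\le Cnh$. Adding the absolute sizes of all moves and using (3.13), we obtain for every $h$-configuration

$$\sup_u|V(u)-V(0,u)|\le M_\varepsilon h+C\omega_n.\tag{3.14}$$

Points added on top increase the position of every original point and, by (2.1), decrease its value of $p_l$. The bounds used for (3.14) therefore remain valid, and (3.8) follows.

By (3.14), Lemma 4(iii) and (2.3), we have $\tilde x=\mu(z_j)+o_\rho$ in every overtaking with $z_j\le a$. Such an overtaking occurs below $u$ exactly when $z_j\le u$, unless $|z_j-u|\le h$. The latter case concerns only $n^2h\,o_\rho$ close pairs. By (3.11), the moves not counted in Step 2 add up, with error $h\,o_\rho$, to

$$\begin{aligned}&\sum_{i\ne j}\delta_i(1-\delta_j)w(z_j)(x_j-\mu(z_j))I\{z_j\le u\wedge a\}\big[I\{z_i\le z_j+b\cdot(x_i-x_j)\}-I\{z_i\le z_j\}\big]\\&\qquad+\frac{I\{u\le a\}}{nS(u)}\sum_i\delta_i(x_i-\mu(u))\big[I\{z_i>u+b\cdot x_i\}-I\{z_i>u\}\big].\end{aligned}$$

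Both sums are within $o_P(1)h$ of their means. Given $x_j$ and $z_j=s$, the mean of $\delta_i$ times the first bracket is

$$E\int_s^{s+b\cdot(x_i-x_j)}f(v)I\{t_i\ge v\}\,dv=f(s)G(s)\,b\cdot(\mu(s)-x_j)+o(|b|),$$

uniformly, by (C1) and (C2). The second sum is treated in the same way. The total mean is

$$-E[\lambda(t)(x-\mu(t))^{\otimes2};\,t\le u\wedge a]\,b-I\{u\le a\}\lambda(u)\Gamma(u)b+h\,o_\rho .$$

By (3.1), this differs from $-A(u)b$ by at most $(C\eta+o_\rho)h$. We have proved (3.6) for $u\le s_h$, without the term $\omega_n$. For $u>s_h$, use (3.13) and (3.1).

*Step 4: the smallest scale.* Let $h=h_n$ and $\varepsilon h\le\omega(1/n)$, so that $s_h+8h=\xi_{K_n/n}$. The assertions do not involve $K_n$, so it may grow as slowly as we please. The expected number of close pairs with $z_j>s_h-h$ is at most

$$4hn^2H(s_h-3h)S(s_h-h)\,\eta(s_h-h)\le C_\varepsilon K_n^2\,\eta(\xi_{K_n/n}-9h_n).$$

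For slowly growing $K_n$ this tends to zero. So does the measure, at most $C_\varepsilon hK_n$, of the closed $h$-neighborhood of the set of $z_i>s_h-h$. A level $u\in(s_h,z_{(1)})$ outside this neighborhood is never crossed, and w.h.p. all overtakings occur below $s_h$. Steps 2 and 3, including the first bound in (3.12), then apply directly to $u$, with no need to pass through $s_h$ by (3.13). The same is true of a level separating the sample from points added on top. ∎

## 4. APPLICATIONS TO OUTLIERS

Fix any real $z_0$. A *$k$-contamination* is the sample together with at most $k$ further observations $(x,z,\delta)$ satisfying $|x|\le1$ and $z\ge z_0$. They may depend on the sample in any way (cf. [3]). Given $\rho$, let $R_{n,k}$ be the supremum of $|b|$ over all $k$-contaminations and all their roots $b$ with $|b|<\rho$.

**THEOREM 2.** *Assume (C1)–(C4). There exist $\rho,v_0,C_0>0$ for which the following hold.*

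*(i) W.h.p. every $k$-contamination with $k\le v_0n$ has a root with $|b|<\rho$, and*

$$\max_{0\le k\le v_0n}\{R_{n,k}-C_0\,\omega(k/n)\}^+=O_P(\sigma_n).$$

*(ii) Suppose also that $E[1/S(t)]<\infty$, or that $\liminf_{s\uparrow\tau}E(|x-\mu(s)|^2\mid t>s)>0$. Then for every sequence $1\le k=k_n\le v_0n$, the ratio*

$$R_{n,k}\big/\{\omega(k/n)+\sigma_n\}$$

*and its reciprocal are both $O_P(1)$.*

An asterisk now refers to a contaminated sample, of size $N\le2n$. Take $a_0<z_0-3$ with $H(a_0+3)\ge1/2$, and put $\phi_b(u)=\hat S_b^*(u)I\{u<r^*_{(1)}\}$. By Lemma 1,

$$\frac{W^*(b)}N=L^*(b)+\int_{a_0}^\infty\phi_b(u)V^*(b,u)\,du,\qquad L^*(b)=\int_{-\infty}^{a_0}\phi_b(u)V^*(b,u)\,du.\tag{4.1}$$

We write $L$ for $L^*$ when nothing is added, and first dispose of this term.

**LEMMA 5.** *Assume (C1)–(C4). Let $\nu=E(a_0+2-z)^+$ and $D=|b|+k/n+n^{-1}+\sup_s|Y(s)/n-H(s)|$. Then w.h.p., for all $|b|\le1$, $k\le n$ and all $k$-contaminations,*

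$$\int_{-\infty}^{a_0}|V^*(b,u)-V(0,u)|\,du+|L^*(b)-L(0)|\le C\nu D.\tag{4.2}$$

*Moreover $\int_{-\infty}^{a_0}|V(0,u)|\,du=o_P(1)$ and $L(0)=O_P(n^{-1/2})$.*

**Proof.** Only original points with $z_i\le a_0+1$ enter (2.2) at these levels, and w.h.p. their positions exceed $n/3$. Since $z$ has a bounded density, the set of points above any one of them changes by at most $CnD$ members. By (2.1), its coefficient $p_{l-1}(x_i-\bar x_l)$ is at most $C/n$ and changes by at most $CD/n$. Likewise $\hat S(u)$ changes by at most $CD$ for $u\le a_0$. The point itself moves by at most $|b|$.

Summing over points bounds the integral in (4.2) by $CDn^{-1}\sum(a_0+2-z_i)^+$. The walk moves only if it starts at or below its level, so $|V(0,u)|\le2n^{-1}\#\{z_i\le u\}$. This gives the rest of (4.2) and, with Lemma 4(iii), the next assertion.

Finally, let $T(s)=\sum_{z_{(l)}\le s}\delta_{(l)}(x_{(l)}-\bar x_l)$ be the log-rank martingale. By (2.2),

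$$nL(0)=\int_{-\infty}^{a_0}\{s-\theta(s)\}\,dT(s),\qquad\theta(s)=s+\int_s^{a_0}\frac{\hat S_0(u)}{\hat S_0(s)}\,du .$$

By (C4), $\int_{-\infty}^{a_0} s\,dT$ has variance $O(n)$. The function $\theta(s)$ is the Kaplan–Meier mean of $e\wedge a_0$ given $e>s$. It is nondecreasing and lies between $n^{-1}\sum(z_i\wedge a_0)$ and $a_0$. Integration by parts gives $\int\theta\,dT=O_P(\sup|T|)=O_P(n^{1/2})$. ∎

We shall repeatedly use an immediate consequence of the definition of a root:

**(R)** If $v\cdot W^*$ is bounded below by a positive number near $b$, for some vector $v$, then $b$ is not a root.

**Proof of Theorem 2.** (i) By (C3) we can choose $a_1<a_2$ and $c_1>0$ such that $A(u)\ge c_1I$ for $u\ge a_1$ and $\Gamma(a_2)\ne0$. A Kaplan–Meier curve dominates the empirical survival function. Hence, for small $\rho$, w.h.p.

$$\Theta=\Theta(b):=\int_{a_1}^\infty\phi_b(u)\,du\ge c_2>0$$

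for all $|b|<\rho$ and all contaminations. Take $a_0<a_1$. Apply Lemma 2, Lemma 5 and Theorem 1, with $h_n=\sigma_n$, to (4.1). This yields

$$\begin{aligned}&\Big|\frac{W^*(b)}N-L(0)-\int_{a_0}^\infty\phi_b(u)\{V(0,u)-A(u)b\}\,du\Big|\\&\qquad\le C\nu D+C(a_0)\,\Theta\,\{\varepsilon(|b|+\sigma_n)+\omega_n+\omega(k/n)\}.\end{aligned}\tag{4.3}$$

Choose $a_0$ so that $C\nu\le c_1c_2/4$, then $\varepsilon$ so that $C(a_0)\varepsilon\le c_1/4$, and then $\rho$ as in Theorem 1. The matrices $A(u)$ are nonnegative definite, and $k/n\le\omega(k/n)$. Therefore

$$\frac{b\cdot W^*(b)}{N\Theta}\le-\frac{c_1}2|b|^2+|b|\{C'\omega(k/n)+C'\omega_n+O_P(\sigma_n)\},\tag{4.4}$$

uniformly in $|b|<\rho$, in $k$ and in the contamination. By (R), the norm of any root in the ball is at most $2/c_1$ times the expression in braces. Since $\omega_n\le CK_n\sigma_n$ and $K_n$ is arbitrary, the stated bound follows.

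If $v_0$ is small, (4.4) shows that w.h.p. $W^*$ points strictly inward near the sphere $|b|=\rho/2$. So do its convolutions with sufficiently concentrated smooth probability densities. By Brouwer's theorem these have zeros inside the sphere, and a limit of such zeros is a root.

(ii) Put $\Delta_n=\omega(k/n)+\sigma_n$. We must show that $\Delta_n/R_{n,k}$ is tight, and we may pass to subsequences.

Add $j\le k$ censored observations with a common covariate and a common response $M$. For a fixed sample, as $M\to\infty$, the function $W^*(b)/(NM)$ converges uniformly in $|b|<\rho$ to $V^*(b,\infty)$ times a factor in $[j/N,1]$. Suppose $R_{n,k}<h\le\rho$. By (i) there is then a root with $|b|<h$ for every $M$. Applying (R) with $v=V^*(0,\infty)$, and then (3.8), we find

$$|V^*(0,\infty)|\le\sup_{|b|<h}|V^*(b,\infty)-V^*(0,\infty)|\le M_\varepsilon h+C\omega_n .$$

Take $h=\theta\Delta_n$ with $\theta>0$ small. If $\Delta_n/\omega(1/n)\to\infty$, use $h_n=\theta\sigma_n$ and choose $K_n$ with $\omega_n=o(\Delta_n)$. If this ratio is bounded, fix $\varepsilon$ with $\varepsilon\Delta_n\le\omega(1/n)$, take $h_n=h$, and omit $\omega_n$ by the last part of Theorem 1. In neither case does $M_\varepsilon$ depend on $\theta$. It therefore suffices to find added points for which $\Delta_n/|V^*(0,\infty)|=O_P(1)$.

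Suppose first that $\omega(k/n)\ge c\Delta_n$. Take $j=k$ and covariate $v$ or $-v$, where $|v|=1$. The two values of $V^*(0,\infty)$ differ by

$$2v(\gamma_k^*-k/N)=2v\,\gamma_k^*\{1-\hat S_0^*(\infty)\}.$$

The last factor is bounded away from zero w.h.p., because a positive fraction of the sample is uncensored. Lemma 2 gives $\gamma_k^*\ge\gamma_k(0)/2$. By Lemma 4(ii), the sign giving the larger norm has the required property.

Suppose instead that $\omega(k/n)=o(\sigma_n)$, and take $j=1$. Lemmas 2 and 4(ii) give $V^*(0,\infty)=V(0,\infty)+o_P(\sigma_n)$. Differentiation shows that $-d\Gamma(s)=E[(x-\mu(s))^{\otimes2};\,t\in ds]$, so

$$\int_{-\infty}^\tau\Gamma S^{-2}\,dF=E\Big[(x-\mu(t))^{\otimes2}\,\frac{F(t)}{S(t)}\Big],\tag{4.5}$$

as an identity between possibly infinite quadratic forms. This form is positive definite by (C3). Under either hypothesis of (ii) it follows that $\operatorname{tr}\Sigma_n\ge c\sigma_n^2$. By Lemma 4(iv), the subsequential limits of $V(0,\infty)/\sigma_n$ are normal laws with nonzero covariance, and these have no atom at zero. ∎

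**COROLLARY 1.** *Assume (C1)–(C4), and let all covariates, including those of added observations, lie in $\{0,1\}$. Then $\rho$ and $v_0$ can be chosen so that Theorem 2 holds with $R_{n,k}$ defined by all roots on the real line.*

**Proof.** As $b$ increases, the points with $x=1$ descend and the others stay fixed. Since $\bar x_{l-1}$ and $\tilde x$ lie in $[0,1]$, no move in Lemma 3 increases $V^*(b,u)$. One further move matters when all points are below $u$, namely an interchange of positions 1 and 2. It changes the mean final covariate of a walk entering $\{1,2\}$ from at least $1/2$ to at most $1/2$. Thus $V^*(b,u)$ is nonincreasing in $b$, apart from the finitely many $b$ giving ties between the groups.

For nonexceptional $b_0\in(\rho/3,\rho/2)$ and $b>b_0$, it follows that

$$W^*(b)/N\le\int\phi_b(u)V^*(b_0,u)\,du .$$

Since $\Gamma(a_2)\ne0$, a positive fraction of the sample has $x=0$ and $z>a_2$. We may therefore choose $c_2$ at the outset so that $\Theta(b)\ge c_2$ for all real $b$.

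The estimates on $(a_0,\infty)$ that led to (4.4) used only $0\le\phi_b\le1$ and $\Theta\ge c_2$. On $(-\infty,a_0)$ use the two integral bounds of Lemma 5. The right side above is then at most $\Theta\{-c_1b_0/2+C'\omega(v_0)+o_P(1)\}$, which is below a negative constant w.h.p. when $v_0$ is small. Negative $b$ are treated in the same way. Hence w.h.p. there is no root with $|b|\ge\rho$. ∎

## 5. APPLICATIONS TO LIMIT LAWS AND ERRORS WITHOUT A MEAN

Theorem 2 with $k=0$ already gives consistency however heavy the right tail of $F$ may be. We now find limit distributions, writing $\hat\beta_n$ for any root with $|\hat\beta_n|<\rho$. The first result shows that an infinite mean and a single gross outlier have the same effect.

**THEOREM 3.** *Assume (C1)–(C4) and $E[1/S(t)]<\infty$, and let $\Sigma$ be the matrix (4.5). Let $\hat\beta_n$ be computed from a $k_n$-contamination with $\omega(k_n/n)=o(n^{-1/2})$; every bounded $k_n\ge0$ qualifies. Suppose that either*

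*(a) $Ee^+=\infty$ and $\tau=\infty$, or*

*(b) some added response is at least $n^{1/2}$.*

*Then $\hat\beta_n=B^{-1}V(0,\infty)+o_P(n^{-1/2})$, and*

$$n^{1/2}\hat\beta_n\Rightarrow N(0,B^{-1}\Sigma B^{-1}).$$

**Proof.** We have $n\sigma_n^2\to E[F(t)/S(t)]$, and

$$n\,\omega(1/n)^2=G(\xi_{1/n})/S(\xi_{1/n})\le E[1/S(t);\,t>\xi_{1/n}]\to0 .$$

By Theorem 2 it suffices to work on $|b|\le Mn^{-1/2}$ with $M$ fixed. There we may take $\varepsilon$ arbitrarily small and $\omega_n=o(n^{-1/2})$.

We first show that $\Theta(b)\to\infty$ in probability, uniformly on this ball. In case (a), $\phi_b\to S$ uniformly on bounded intervals, and $\int_0^\infty S=\infty$. In case (b), $\phi_b\ge1/(N\gamma_1^*)$ up to the largest residual. Lemma 2 and (3.7) give $\gamma_1^*\le2\gamma_{k_n}(b)=o_P(n^{-1/2})$, and the claim follows.

Thus the measure $\phi_b(u)\,du/\Theta$ on $(a_0,\infty)$ has mass $1+o_P(1)$ and escapes to $+\infty$. We know that $A(u)\to B$. By (3.4) and (3.5), $n^{1/2}\sup_{u\ge a}|V(0,u)-V(0,\infty)|$ tends to zero in probability as $n\to\infty$ and then $a\to\infty$. Dividing (4.3) by $\Theta$ therefore gives, uniformly on the ball,

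$$\frac{W^*(b)}{N\Theta(b)}=V(0,\infty)-Bb+o_P(n^{-1/2}).\tag{5.1}$$

The expansion follows from (R), and the limit law from Lemma 4(iv). ∎

By (3.6), the untrimmed rank estimator with score $1/(1-u)$ has the same expansion. So the two kinds of estimators studied in [9] coincide here to first order.

Formula (5.1) also shows why this robustness is easy to miss in computation. The usual iteration is $b\mapsto b+\{\sum(x_i-\bar x)^{\otimes2}\}^{-1}W^*(b)$. Started at a distance of order $n^{-1/2}$ from the root, it takes a step of order $\Theta n^{-1/2}$, with $\Theta\to\infty$. The root is accurate, but it repels the iteration and must be found in another way, for example by bisection when $d=1$.

Suppose now that $S$ and $G$ vary regularly at infinity with indices $-\alpha_1$ and $-\alpha_0$, where $0<\alpha_1<1$. Theorem 3 covers $\alpha_0>\alpha_1$. When $\alpha_0<\alpha_1$, the largest observations determine the limit. Put $\alpha=\alpha_0+\alpha_1$ and $q=\alpha_0/\alpha$. Then $\omega(1/n)=n^{-q+o(1)}$.

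**THEOREM 4.** *Assume (C1)–(C4), the regular variation just described with $0\le\alpha_0<\alpha_1<1$, and that the law of $x$ given $t>s$ converges to a law $\Pi$ as $s\to\infty$. Let $T_1<T_2<\cdots$ be a unit Poisson process. Independently, let the $x'_l$ be i.i.d. with law $\Pi$ and the $\delta'_l$ be i.i.d. Bernoulli with $P(\delta_l'=0)=q$. With $\bar x'_j$ the mean of $x'_1,\dots,x'_j$, define*

$$\zeta_l=\lim_{K\to\infty}K^q\prod_{l<j\le K}\Big(1-\frac{1-\delta_j'}j\Big),\qquad v_l=-\sum_{j>l}\frac{\delta'_j\,\zeta_j}{j-1}(x_j'-\bar x_j'),$$

$$\pi_l=\frac l{\zeta_l}\big(T_l^{-1/\alpha}-T_{l+1}^{-1/\alpha}\big).$$

*Then, for the uncontaminated sample,*

$$\frac{\hat\beta_n}{\omega(1/n)}\Rightarrow B^{-1}\,\frac{\sum_l\pi_lv_l}{\sum_l\pi_l}.\tag{5.2}$$

**Proof.** Taking logarithms shows that almost surely $\zeta_l$ exists, is positive, and satisfies $\zeta_l\sim l^q$. The vectors $x_j'-\bar x_j'$ are bounded and uncorrelated, and $q<1/2$. Hence the series $v_l$ converges in conditional mean square. Also $\sum\pi_l<\infty$ almost surely, because $1-q<1/\alpha$.

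The function $\omega$ varies regularly at zero with index $q$. Fix $q<q'<1/2$. By Potter's bounds [11], the right side of (3.2) is at most $CK^{2q'-1}\omega(1/n)^2$. Thus $\sigma_n$ has the order of $\omega(1/n)$, and $\hat\beta_n=O_P(\omega(1/n))$.

Let $\Theta_0=\int_{a_0}^{z_{(1)}}\hat S_0$, which tends to infinity in probability. Uniformly in $|b|<M\omega(1/n)$, both $L(b)$ and $\sup_u|V(b,u)|$ are $O_P(\omega(1/n))$, by Lemmas 4 and 5 and (3.6). After division by $\Theta_0$, the term $L(b)$ and any set of levels of bounded measure are therefore negligible in (4.1). The last part of Theorem 1, with $\varepsilon$ arbitrarily small, gives

$$\frac{W(b)}{n\Theta_0}=\bar V-Bb+o_P(\omega(1/n)),\qquad\bar V=\frac1{\Theta_0}\int_{a_0}^{z_{(1)}}\hat S_0(u)V(0,u)\,du .$$

By (R), $\hat\beta_n=B^{-1}\bar V+o_P(\omega(1/n))$. It remains to find the limit of $\bar V$.

Write $\xi=\xi_{1/n}$. Given $z>s$, the variable $e$ is still independent of $(t,x)$. By regular variation, the conditional law of $(z/s,\delta,x)$ converges to the product of a Pareto law of index $\alpha$, the law of $\delta_1'$, and $\Pi$. The Poisson limit theorem for extremes [11] then gives, for each fixed $K$,

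$$(z_{(l)}/\xi,\ \delta_{(l)},\ x_{(l)})_{l\le K+1}\Rightarrow(T_l^{-1/\alpha},\ \delta'_l,\ x'_l)_{l\le K+1}.$$

Next, in probability as $n\to\infty$ and then $K\to\infty$,

$$\frac{\gamma_K(0)}{K^q\,\omega(1/n)}\to1,\qquad\frac{V(0,z_{(K+1)})}{\omega(1/n)}\to0,\qquad\frac1{\xi S(\xi)}\int_{a_0}^{z_{(K+1)}}\hat S_0\to0 .$$

For the first limit, the ratio equals $K^{1-q}S(\xi)/\hat S_0(z_{(K+1)})$, and we use Lemma 4(i) and $T_{K+1}/K\to1$. The second follows from Lenglart's inequality, (3.4) and the above bound on (3.2). The third follows from Lemma 4(i) and Karamata's relation $\int_0^sS\sim sS(s)/(1-\alpha_1)$.

For fixed $l$, formulas (2.1) and (2.2) now show that $\gamma_l(0)/\omega(1/n)\Rightarrow\zeta_l$. They also show that the value of $V(0,\cdot)/\omega(1/n)$ on $[z_{(l+1)},z_{(l)})$ converges to $v_l$. On this interval $\hat S_0=l/\{n\gamma_l(0)\}$, so its integral there, divided by $\xi S(\xi)$, converges to $\pi_l$. These convergences hold jointly. The levels below $z_{(K+1)}$ are negligible by the third limit and Lemma 4(iii), and (5.2) follows. ∎

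When $\alpha_0=0$, the limit reduces to

$$B^{-1}\sum_l T_l^{-1/\alpha}(x_l'-Ex_1')\Big/\sum_l T_l^{-1/\alpha}.$$

This is bounded, and so is not normal when $\Pi$ is nondegenerate.

Finally, the growth of $\Theta$ can offset a heavy left tail, even though that tail is never censored.

**THEOREM 5.** *Let the errors be Cauchy, assume (C1) and (C3), and let $t$ be bounded below but not above. Then for some $\rho>0$, w.h.p. $W$ has a root with $|b|<\rho$, and the supremum of the norms of all such roots tends to zero in probability.*

**Proof.** Condition (C2) holds, and (C4) was used only to treat $L$. Take $a_0+1$ below the support of $t$. Then

$$L(b)=-n^{-1}\sum_i(x_i-\bar x)(a_0-e_i+b\cdot x_i)^+\qquad(|b|\le1).$$

Thus $|L(b)-L(0)|\le3F(a_0+1)|b|$ w.h.p., and the constant is small when $a_0$ is sufficiently negative.

Given the errors, $L(0)$ has mean zero and second moment at most $n^{-2}\sum\{(a_0-e_i)^+\}^2$. This is $O_P(1)$, since the event $\min e_i<-Mn$ has probability $O(1/M)$, and off that event the expectation is $O(M)$. The proof of (4.4) therefore gives

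$$\frac{b\cdot W(b)}{n\Theta(b)}\le-\frac{c_1}2|b|^2+|b|\Big\{\frac{O_P(1)}{\Theta(b)}+o_P(1)\Big\}\qquad(|b|<\rho).$$

It remains to show that $\inf_{|b|<\rho}\Theta(b)\to\infty$ in probability. By the uniform law of large numbers for half-spaces, uniformly in $|b|<\rho$ and in $u$ bounded above,

$$-\log\hat S_b(u)\to\int_{-\infty}^uE[\lambda(s+b\cdot x)\mid z-b\cdot x\ge s]\,ds .$$

The Cauchy hazard has bounded variation, so this limit is at most $-\log S(u)+C$. Hence, for every fixed $u>a_1$, we have $\inf_b\Theta(b)\ge c\int_{a_1}^uS$ w.h.p. This integral diverges as $u\to\infty$. The conclusion now follows as in Theorem 2(i). ∎

By contrast, given the covariates, each coordinate of the least squares error computed from the complete responses $y_i$ is Cauchy, with a scale that does not tend to zero. Censoring those responses and imputing them by (1.2) thus turns an inconsistent estimator into a consistent one.
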